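# The Joint Law of Lifetime Minimum Wealth and Wealth at Death

Claude

*Autonomous unpublished manuscript*

**Abstract:** An individual consumes at a constant rate, invests in a Black–Scholes market, dies at an independent exponential time, and starts with too little wealth to live off the interest. We determine, up to closure, all possible joint laws of her lifetime minimum wealth and her wealth at death. Let $N$ be the distribution function of the minimum, and let $\nu_m$ be the law of wealth at death given that the minimum is $m$. The only restriction is that $N$ be absolutely continuous with $C(\nu_m)\le m+N(m)/N'(m)$, in which the cost $C$ comes from one scalar integral equation. Each such law with a positive density is attained exactly, by an explicit feedback strategy.

Bayraktar and Young (2009) found that one strategy minimizes both the probability of lifetime ruin and the expected lifetime shortfall. We show that such a strategy still exists under a large class of requirements on the conditional law of the bequest. We also show that every strategy is stochastically dominated by one that depends only on current and minimum wealth, and that our condition is convex in quantile coordinates. Finally, for each attainable law of the lifetime minimum, we compute the infimum of the probability of ruin at death.

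## 1. Introduction

A retiree who pays her expenses from a portfolio cares about how low her wealth falls while she is alive and about how much remains when she dies. Bayraktar and Young (2009) express these concerns through four criteria: the probability of ruin and the expected shortfall, each measured either during life or at death. The two lifetime criteria lead to the strategy of Young (2004). The two criteria at death require an artificial lower bound on wealth and lead to more leverage.

All four criteria depend only on the joint law of the lifetime minimum and the wealth at death. The same is true of general penalties on the minimum (Bayraktar and Young, 2007), expected time in debt (Bayraktar and Young, 2010), poverty with a penalty for bankruptcy (Cohen and Young, 2016), and bequest goals (Bayraktar and Young, 2016). Each of these problems has been treated through its own Hamilton–Jacobi–Bellman equation.

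We ask the question that lies behind all of them: which joint laws can the individual produce? We work in the model of Bayraktar and Young (2009), with constant consumption, a constant hazard rate, and initial wealth below the safe level. In the notation of the abstract, the answer, up to closure, is

$$C(\nu_m)\le m+\frac{N(m)}{N'(m)}.\tag{1.1}$$

Thus, the law of the minimum supplies a separate budget at each level $m$, and the individual may spend it on any conditional law of the bequest that she can afford.

The closest earlier result is that of Rogers (1993), who characterized the joint law of the extremum and the terminal value of a martingale. For continuous, uniformly integrable martingales, his condition is (1.1) with equality and with the mean in place of $C$. Cox, Hobson, and Obłój (2011) constructed a martingale diffusion with a prescribed law at an exponential time, and our feedback formula extends their formula for the speed measure. In those problems, changing the speed of the process has no cost or benefit. For our individual, time spent at a level of wealth both uses up consumption and earns a risk premium, and this makes $C$ nonlinear.

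For a fixed horizon in a complete market, Dybvig (1988) found the cost of a distribution of terminal wealth, which underlies the quantile method of He and Zhou (2011). Bernard and Sturm (2022) study cost-efficiency in incomplete markets, and Carr and Sturm (2026) study the laws attainable by choosing when to sell an asset. Dehm, Nguyen, and Stadje (2020) show that the usual concavification argument fails when the horizon is independent of the market. These papers do not describe the joint law with the running minimum.

We use two known tools: the martingales of Azéma and Yor (1979), and the description of a control problem by occupation measures (Bhatt and Borkar, 1996; Kurtz and Stockbridge, 1998). Brunick and Shreve (2013) show how to mimic an Itô process together with its running extremum. The drift and variance of the mimicking process, however, need not come from a single portfolio.

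In the model just described, we prove the following.

1. Condition (1.1) describes the closure of the attainable joint laws. Laws without gaps, including all those with a positive density, are attained exactly (Theorem 3.1).
2. If the bequest must dominate a prescribed conditional law that reaches down to the minimum and has finite cost, then one strategy, if any is feasible, minimizes the probability of ruin at all levels at once (Theorem 4.2).
3. A strategy that is not a function of current and minimum wealth is strictly dominated by one that is (Theorem 4.3).
4. Condition (1.1) is convex in quantile coordinates (Theorem 4.4).
5. The least probability of ruin at death, given the law of the minimum, has an explicit formula (Theorem 4.5).

Section 2 presents the market and the cost $C$. Section 3 proves the characterization, and Section 4 derives its consequences. Section 5 concludes, and two technical lemmas are proved in the appendices.

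## 2. The Cost of a Distribution

In Section 2.1, we describe the model and record two estimates. In Section 2.2, we define the cost and establish its basic properties.

### 2.1. Financial Market and Attainable Laws

The riskless asset earns interest at the rate $r>0$. The risky asset follows geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$. The individual consumes at the rate $c>0$ and holds the amount $\pi_t$ in the risky asset. With $b(x)=rx-c$, her wealth follows

$$dW_t=[b(W_t)+(\mu-r)\pi_t]\,dt+\sigma\pi_t\,dB_t,\qquad W_0=w<c/r.\tag{2.1}$$

A *strategy* consists of a filtered probability space, a Brownian motion $B$, and a progressively measurable $\pi$ with $\int_0^t\pi_s^2\,ds<\infty$ almost surely for every $t$. Thus, feedback strategies are understood as weak solutions of (2.1). We impose no lower bound on wealth.

Let $M_t=\min_{s\le t}W_s$. The time of death $\tau_d$ is exponential with parameter $\lambda>0$ and is independent of the filtration. A law on

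$$\mathbf D=\{(m,x):m\le w,\ m\le x\}$$

is *attainable* if it is the law of $(M_{\tau_d},W_{\tau_d})$ under some strategy.

Set $\delta=\frac12((\mu-r)/\sigma)^2$ and $\kappa=2\sqrt{\delta/\lambda}$. Let $p>1>q>0$ be the two solutions of

$$\frac{\lambda}{z}=r-\frac{\delta}{z-1}.\tag{2.2}$$

Let $T_a$ be the hitting time of a level $a<w$. Uniformly over strategies,

$$\mathbf E\int_0^{T_a}e^{-\lambda t-W_t}\pi_t^2\,dt\le K(a)<\infty,\tag{2.3}$$

$$\mathbf P\Big(\sup_{s\le t\wedge T_a}W_s\ge x\Big)\le e^{\lambda t}\Big(\frac{w-a+1}{x-a+1}\Big)^q,\qquad x>w.\tag{2.4}$$

For (2.3), note that the drift of $e^{-W}$ is at least $e^{-W}(\frac14\sigma^2\pi^2-2\delta-b(W))$, and that $e^{-x}(1+|b(x)|)$ is bounded on $[a,\infty)$. For (2.4), equation (2.2) shows that $e^{-\lambda t}(W_t-a+1)^q$ is a supermartingale up to $T_a$. By localization, both estimates also apply to a solution defined only up to an explosion time.

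### 2.2. The Budget Equation

We begin with the equation

$$A(x)=\Phi(x)+\kappa\int_a^x\sqrt{A(y)n(y)}\,dy,\qquad x\ge a,\tag{2.5}$$

in which $\Phi$ is right-continuous and locally bounded, $n\ge0$, and $\int n\le1$. Solutions are required to be non-negative and locally bounded. A *subsolution* is a non-negative, locally bounded Borel function that satisfies (2.5) with $\le$ almost everywhere.

**Lemma 2.1.** *If (2.5) has a subsolution, then it has a greatest solution. This solution dominates every subsolution almost everywhere and is at most $\bar A(x)=2\sup_{[a,x]}\Phi_++\kappa^2(x-a)$.*

*Proof.* The right side of (2.5) defines an increasing operator $\mathcal T$. If $A\le S$ almost everywhere on $[a,x]$, then

$$\kappa\int_a^x\sqrt{An}\le\kappa\sqrt{S(x-a)}\le\tfrac12S+\tfrac12\kappa^2(x-a).$$

Hence $\mathcal T\bar A\le\bar A$, and each subsolution is at most $\bar A$ almost everywhere. The iterates $\mathcal T^i\bar A$ decrease and dominate every subsolution almost everywhere. They are right-continuous, hence non-negative. Their limit is the required solution. $\square$

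For a law $\nu$, write $F$ for its distribution function and $n$ for the density of its absolutely continuous part. We take $n(x)=\lim_i\frac i2\nu[x-\frac1i,x+\frac1i]$ when this limit exists and is finite, and $n(x)=0$ otherwise. The singular part of $\nu$ is then carried by $\{n=0\}$.

Suppose that the support of $\nu$ is bounded below. The *budget equation* for $\nu$ with budget $k$ is

$$A(x)=k+\Phi_\nu(x)+\kappa\int_{-\infty}^x\sqrt{A(y)n(y)}\,dy,\qquad x\in\mathbf R,\tag{2.6}$$

in which

$$\Phi_\nu(x)=-\int(y\wedge x)\,\nu(dy)+\frac1\lambda\int_{(-\infty,x]}b\,d\nu.\tag{2.7}$$

The *cost* $C(\nu)$ is the infimum of the $k$ for which (2.6) has a solution, with $\inf\emptyset=\infty$.

If $\nu$ is a law on $[m,\infty)$, then (2.6) reads $A(x)=k-x$ for $x<m$. It therefore amounts to $k\ge m$ together with an equation of the form (2.5), and Lemma 2.1 applies. In particular, solvability persists when $k$ increases.

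As we shall see, $A$ measures expected local time. The last term in (2.6) is the largest risk premium compatible with the time spent at each level. If $b$ and $\kappa$ were zero, then $C(\nu)$ would be the mean of $\nu$.

**Lemma 2.2.** *Consider laws on $[m,\infty)$.*

*(i) $C(\nu)\ge m$, and $C(\nu)<\infty$ if $\nu$ has a finite mean. The cost is convex under mixing. Shifting a law upward by $\eta$ raises its cost by at most $\eta$.*

*(ii) For each $K$, the pairs $(k,\nu)$ with $k\le K$ for which (2.6) is solvable form a compact set under weak convergence. Hence $C$ has compact sublevel sets, and (2.6) is solvable exactly when $k\ge C(\nu)$.*

*Proof.* (i) If $\nu$ has a finite mean, then zero is a subsolution for large $k$. Because $\sqrt{An}$ is jointly concave, a mixture of solutions is a subsolution for the mixed data. Because $b$ is increasing, $A(\cdot-\eta)$ is a subsolution for the shifted law with budget $k+\eta$.

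(ii) Let $A_i$ solve (2.6) for $(k_i,\nu_i)$. Along a subsequence, $k_i\to k$ and $\nu_i\to\nu$ weakly on $[m,\infty]$. Then $\Phi_{\nu_i}\to\Phi_\nu$ off the atoms of $\nu$. By Lemma 2.1, the $A_i$ obey a common linear bound. Put $A=\limsup A_i$. For every positive continuous $h$,

$$\limsup_i\,2\int_m^x\sqrt{A_in_i}\le\limsup_i\Big[\int_m^xhA_i+\int_{[m,x]}\frac{d\nu_i}h\Big]\le\int_m^xhA+\int_{[m,x]}\frac{d\nu}h.$$

The infimum of the right side over $h$ is $2\int_m^x\sqrt{An}$. To see this, truncate the pointwise minimizer and approximate it by continuous functions in $L^1(dx+d\nu)$. Thus $A$ is a subsolution for $(k,\nu)$. Finally, for almost every large $x$,

$$(x-m)\,\nu(\{\infty\})\le k-m+\frac1\lambda\int_{[m,x]}b_+\,d\nu+\kappa\int_m^x\sqrt{An}=o(x),$$

so $\nu(\{\infty\})=0$. $\square$

The next lemma gives lower bounds on the cost.

**Lemma 2.3.** *Let $m<c/r$. Let $V$ be continuous on $[m,\infty)$ and constant on $[c/r,\infty)$. On $[m,c/r)$, suppose that $g=V'$ is positive, continuous, and piecewise $C^1$, with $g'<0$. Put $u=V-(bg+\delta g^2/|g'|)/\lambda$ on $[m,c/r)$ and $u=V$ on $[c/r,\infty)$. If $\nu$ is a law on $[m,\infty)$ and $A$ solves (2.6), then*

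$$\int u\,d\nu\le V(m)+g(m)(k-m).\tag{2.8}$$

*Equality holds if $\nu$ is absolutely continuous on $[m,c/r)$, $A=(\delta/\lambda)(g/g')^2n$ almost everywhere there, and $A(c/r-)=0$.*

*Proof.* We have $A(m-)=k-m$ and

$$dA=-(1-F)\,dx+\lambda^{-1}b\,d\nu+\kappa\sqrt{An}\,dx.\tag{2.9}$$

Integrate $g$ against (2.9) over $[m,c/r)$, and integrate by parts. This gives

$$\int V\,d\nu-\frac1\lambda\int_{[m,c/r)}bg\,d\nu=V(m)+g(m)(k-m)-(gA)(c/r-)+\int_m^{c/r}\big(\kappa g\sqrt{An}-|g'|A\big)\,dx.$$

The last integrand is at most $(\delta/\lambda)g^2n/|g'|$, with equality when $A=(\delta/\lambda)(g/g')^2n$. $\square$

**Corollary 2.4.** *For $m<c/r$, the least cost of a law on $[m,\infty)$ is $m+(c/r-m)/p$.*

*Proof.* For $V(x)=-(c/r-x)_+^p$, equation (2.2) gives $u=0$, so (2.8) yields the lower bound. Put $\vartheta=\lambda(p-1)^2/(\delta p)$, and for $m\le x\le c/r$ define

$$\nu^\circ_m[x,\infty)=\Big(\frac{c-rx}{c-rm}\Big)^{\vartheta},\qquad A^\circ_m(x)=\frac{c/r-x}{p}\,\nu^\circ_m[x,\infty).\tag{2.10}$$

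Extend $A_m^\circ$ by zero above $c/r$. Substitution shows that this pair satisfies (2.9), so $\nu_m^\circ$ attains the bound. $\square$

## 3. The Attainable Joint Laws

We state the characterization in Section 3.1. We prove necessity in Section 3.2 and construct the strategies in Section 3.3.

### 3.1. The Characterization

Write a law on $\mathbf D$ as $\Lambda(dm,dx)=N(dm)\,\nu_m(dx)$. We also use $N$ for the distribution function of the first marginal. Let $\mathcal R$ be the set of laws for which $N$ is absolutely continuous and

$$C(\nu_m)\le k(m):=m+\frac{N(m)}{N'(m)}\qquad\text{for $N$-almost every }m.\tag{3.1}$$

By Corollary 2.4, such a law satisfies $N'\le pN/(c/r-m)$. In particular, $N>0$ on $(-\infty,w]$.

For $\Lambda\in\mathcal R$, let $A_m$ be the greatest solution of (2.6) for $(k(m),\nu_m)$. The iteration in Lemma 2.1 shows that $A_m(x)$ is jointly measurable. Because $(k(m)-m)N(dm)\le dm$, the bound in that lemma shows that $A_m(x)\,dx\,N(dm)$ is finite on compact subsets of $\mathbf D$. Define

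$$\pi^\Lambda(m,x)=\frac1\sigma\sqrt{\frac{2\lambda A_m(x)}{n_m(x)}}\tag{3.2}$$

if $n_m(x)>0$, and $\pi^\Lambda(m,x)=0$ otherwise.

We say that $\Lambda$ has *no gaps* if $N'>0$ almost everywhere on $(-\infty,w)$ and, for almost every $m$, $A_m=0$ almost everywhere on $\{x>m:n_m(x)=0\}$.

**Theorem 3.1.** *In the model of Section 2.1:*

*(i) $\mathcal R$ is the closure of the set of attainable laws, both under weak convergence and in total variation.*

*(ii) If $\Lambda\in\mathcal R$ has no gaps, then it is attained by a strategy with $\pi_t=\pi^\Lambda(M_t,W_t)$.*

*In particular, a law with an almost everywhere positive density on $\mathbf D$ is attainable if and only if it satisfies (3.1).*

For example, take $\nu_m=\nu_m^\circ$ and $N(m)=((c-rw)/(c-rm))^p$. Then (3.1) holds with equality, and inserting (2.10) in (3.2) gives the strategy of Young (2004), namely $\frac{\mu-r}{\sigma^2}\frac{c/r-x}{p-1}$.

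The closure in (i) cannot be omitted. The law with $\nu_m$ concentrated at $c/r$ and $N(m)=(c-rw)/(c-rm)$ belongs to $\mathcal R$. It is not attainable, because the individual may die before her wealth has moved far from $w$.

### 3.2. Necessity

For a strategy with joint law $\Lambda$, define measures on $\mathbf D$ by

$$\alpha(E)=\frac{\sigma^2}2\,\mathbf E\int_0^\infty e^{-\lambda t}\pi_t^2\,\mathbf 1_E(M_t,W_t)\,dt,\qquad j(E)=(\mu-r)\,\mathbf E\int_0^\infty e^{-\lambda t}\pi_t\,\mathbf 1_E(M_t,W_t)\,dt.\tag{3.3}$$

Because $\Lambda(E)=\lambda\mathbf E\int_0^\infty e^{-\lambda t}\mathbf 1_E(M_t,W_t)\,dt$, we have

$$2|j|\le\kappa(\theta\alpha+\theta^{-1}\Lambda)\qquad\text{for all }\theta>0.\tag{3.4}$$

By (2.3), $\alpha$ and $|j|$ are bounded on compact sets, uniformly over strategies.

For $h,g\in C_c^1(\mathbf R)$, consider the bounded function

$$f(m,x)=h(m)\int_m^xg(y)\,dy-\int_m^wh(y)g(y)\,dy,$$

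which is of Azéma–Yor type. It satisfies $f_m(m,m)=0$ and $f_x=h(m)g(x)$. Itô's formula for $e^{-\lambda t}f(M_t,W_t)$ therefore has no $dM$ term, and its stochastic integral is square integrable. Taking expectations gives

$$\int h(m)g'(x)\,d\alpha=\int h(m)\int_m^xg(y)\,dy\,d\Lambda-\int_{-\infty}^w(hgN)(m)\,dm-\int h(m)g(x)\Big[\frac{b(x)}\lambda\,d\Lambda+dj\Big].\tag{3.5}$$

Call a triple $(\Lambda,\alpha,j)$ *balanced* if $\Lambda$ is a law on $\mathbf D$, $\alpha\ge0$ and $j$ are Radon measures on $\mathbf D$, and (3.4) and (3.5) hold.

**Lemma 3.2.** *If $(\Lambda,\alpha,j)$ is balanced, then $\Lambda\in\mathcal R$. Moreover,*

$$\alpha=\big[\tilde A_m(x)\,N(dm)+N(m)\mathbf 1_{\{N'(m)=0\}}\,dm\big]dx,\qquad j=J_m(x)\,dx\,N(dm),\tag{3.6}$$

*in which $\tilde A_m(x)=k(m)+\Phi_{\nu_m}(x)+\int_m^xJ_m$ and $|J_m|\le\kappa\sqrt{\tilde A_mn_m}$. In particular, $\tilde A_m\le A_m$.*

*Proof.* By (3.4), $j=\beta\Lambda$ for a function $\beta$ with $\beta^2\Lambda\le\kappa^2\alpha$. On $(-\infty,w]$, decompose

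$$N(m)\,dm=\ell(m)\,N(dm)+\zeta(dm),$$

with $\zeta$ singular to $N(dm)$. Put

$$\tilde A_m(x)=m+\ell(m)+\Phi_{\nu_m}(x)+\int_{[m,x]}\beta(m,y)\,\nu_m(dy).$$

Substitute $g(y)=-\int_y^\infty g'$ in the right side of (3.5) and apply Fubini's theorem. The result is

$$\int h(m)g'(x)\,d\alpha=\int h(m)\int_m^\infty g'(x)\big[\tilde A_m(x)\,N(dm)+\zeta(dm)\big]dx.$$

On any half-line $[a,\infty)$, the function $g'$ can be an arbitrary continuous function of compact support. Hence $\alpha=[\tilde A_m\,N(dm)+\zeta(dm)]\,dx$.

It follows that $\beta^2\nu_m\le\kappa^2\tilde A_m\,dx$ for $N$-almost every $m$. Thus $\tilde A_m\ge0$, the function $\beta$ vanishes on the singular part of $\nu_m$, and $J_m=\beta n_m$ satisfies the stated bound. So $\tilde A_m$ is a subsolution with budget $m+\ell(m)$.

Corollary 2.4 now gives $\ell(m)\ge(c/r-m)/p$ for $N$-almost every $m$. Therefore $N$ is absolutely continuous, $\ell=N/N'$, and $\zeta=N\mathbf 1_{\{N'=0\}}\,dm$. $\square$

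Suppose that attainable laws converge weakly to $\Lambda$. Along a subsequence, their measures $\alpha$ and $j$ converge vaguely, and (3.4) and (3.5) pass to the limit. Hence the weak closure of the attainable laws is contained in $\mathcal R$.

For an actual strategy, $\alpha$ is absolutely continuous with respect to $\Lambda$. Also, $\tilde A_m(x)=k(m)-x>0$ for $x$ below the support of $\nu_m$. By (3.6), every attainable law therefore satisfies

$$N'(m)>0\quad\text{and}\quad\inf\operatorname{supp}\nu_m=m\qquad\text{for almost every }m<w.\tag{3.7}$$

### 3.3. Sufficiency

We build strategies from pieces, each of which runs until the minimum has fallen by a small amount. The following lemma, proved in Appendix A, supplies the pieces.

**Lemma 3.3.** *Let $m'<m''\le w$, and let $\nu$ be a law on $[m',\infty)$ with $n>0$ almost everywhere. Suppose that $A$ solves*

$$A(x)=m''\wedge x-\int(y\wedge x)\,\nu(dy)+\frac1\lambda\int_{(m',x]}b\,d\nu+\kappa\int_{m'}^x\sqrt{An},\qquad x\ge m',\tag{3.8}$$

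*and is locally bounded away from zero on $(m',\infty)$. Then (2.1), started at $m''$ and stopped at $m'$, has a solution whose law at time $\tau_d$ is $\nu$. Its feedback control is $\sigma^{-1}\sqrt{2\lambda A/n}\;\mathbf 1_{\{n>0\}}$.*

*Proof of Theorem 3.1.* Fix $\Lambda\in\mathcal R$.

*Step 1: Averaging over an interval of minima.* For $I=(m',m'']$, put

$$\nu^I=\frac{N(m')\delta_{m'}+\Lambda(I\times\cdot)}{N(m'')},\qquad A^I(x)=\frac1{N(m'')}\int_IA_m(x)\mathbf 1_{\{m\le x\}}\,N(dm),$$

in which $\delta_{m'}$ is the point mass at $m'$. For $x\ge m'$, integration by parts gives

$$N(m'')(m''\wedge x)-N(m')m'=\int_I(m\wedge x)\,N(dm)+\int_{m'}^{m''\wedge x}N(m)\,dm\ge\int_I\big[k(m)\mathbf 1_{\{m\le x\}}+x\mathbf 1_{\{m>x\}}\big]N(dm).$$

Now integrate the equations for $A_m$ over $I\cap(-\infty,x]$. Use $\Phi_{\nu_m}(x)=-x$ for $m>x$, and apply the Cauchy–Schwarz inequality to the square-root term. This shows that $A^I$ is a subsolution of (3.8) for $\nu^I$. After multiplication by $N(m'')$, this inequality is preserved under mixing of laws.

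*Step 2: Approximating strategies.* Let $\Lambda^1$ and $\alpha^1=\sigma^2\Lambda^1/(2\lambda)$ correspond to the strategy $\pi\equiv1$. By Girsanov's theorem, $\Lambda^1$ has an almost everywhere positive density on $\mathbf D$. The measure $\Lambda^1(I\times\cdot)$ is a multiple of the resolvent of a non-degenerate diffusion killed at $m'$. It therefore has a continuous, positive density on $(m',\infty)$.

Put $\Lambda^\epsilon=(1-\epsilon)\Lambda+\epsilon\Lambda^1$, with first marginal $N^\epsilon$. Partition $(-\infty,w]$ into intervals $I$ of length $\epsilon$. Apply Step 1 to $\Lambda$ and to $\Lambda^1$, and mix the results. For each $I$, equation (3.8) for the law formed from $\Lambda^\epsilon$ then has a greatest solution $\hat A$. By Lemma 3.2,

$$N^\epsilon(m'')\hat A\,dx\ge(1-\epsilon)N(m'')A^I\,dx+\epsilon\,\alpha^1(I\times dx).$$

Hence Lemma 3.3 applies.

Run independent copies of the resulting processes one after another, starting at $w$. Let $T_i$ be the time at which the $i$th piece ends. Then $\mathbf Ee^{-\lambda T_i}=N^\epsilon(w-i\epsilon)\to0$, so $T_i\to\infty$ and we obtain a strategy $\pi^\epsilon$.

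The joint law of this strategy agrees with $\Lambda^\epsilon$ on all sets $I\times E$, so it converges weakly to $\Lambda$ as $\epsilon\to0$. Together with Section 3.2, this proves (i) for weak convergence. By the Cauchy–Schwarz inequality, the measure $j^\epsilon\ge0$ of this strategy also satisfies

$$j^\epsilon(I\times dx)\ge(1-\epsilon)\kappa\int_I\sqrt{A_m(x)n_m(x)}\,N(dm)\,dx.\tag{3.9}$$

*Step 3: Passing to the limit.* Suppose that $\Lambda$ has no gaps. Along a sequence $\epsilon\to0$, the triples of Step 2 converge to a balanced triple $(\Lambda,\alpha,j)$. Lemma 3.2 and (3.9) give, respectively,

$$\alpha\le\frac{\sigma^2}{2\lambda}(\pi^\Lambda)^2\Lambda,\qquad j\ge\frac{\mu-r}\lambda\,\pi^\Lambda\Lambda.$$

Choose non-negative $\phi_i\in C_c(\mathbf D)$ with $\phi_i\to\pi^\Lambda$ in $L^2_{\rm loc}(\Lambda)$. Expanding the square shows that, for non-negative $\chi\in C_c(\mathbf D)$,

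$$\lim_\epsilon\,\lambda\mathbf E\int_0^\infty e^{-\lambda t}\chi(M^\epsilon_t,W^\epsilon_t)\big(\pi^\epsilon_t-\phi_i(M^\epsilon_t,W^\epsilon_t)\big)^2dt\le\int\chi\,(\pi^\Lambda-\phi_i)^2\,d\Lambda.\tag{3.10}$$

We have $\mathbf P(M^\epsilon_t\le a)\le e^{\lambda t}\mathbf P(M^\epsilon_{\tau_d}\le a)$. Together with (2.4), this shows that $\sup_{s\le t}|W_s^\epsilon|$ is bounded in probability, uniformly in $\epsilon$. Define

$$R^{\epsilon,i}_t=W^\epsilon_t-w-\int_0^t\big[b(W_s^\epsilon)+(\mu-r)\phi_i(M^\epsilon_s,W^\epsilon_s)\big]ds-\sigma\int_0^t\phi_i(M^\epsilon_s,W^\epsilon_s)\,dB^\epsilon_s.$$

By (3.10), for all $t,\eta>0$,

$$\lim_i\limsup_\epsilon\mathbf P\Big(\sup_{s\le t}|R_s^{\epsilon,i}|>\eta\Big)=0.$$

For fixed $i$, the processes $W^\epsilon-R^{\epsilon,i}$ are tight, because $\phi_i$ is bounded. Hence $(W^\epsilon,B^\epsilon)$ is tight.

Let $(W,B)$ be a limit. Then $B$ is a Brownian motion in the filtration generated by $(W,B)$, and $(M_{\tau_d},W_{\tau_d})$ has law $\Lambda$. Integrals of continuous adapted processes against Brownian motions converge in law jointly with their integrands and integrators (Kurtz and Protter, 1991, Theorem 2.2). Thus $R^{\epsilon,i}$ converges in law to the corresponding remainder $R^i$ for $(W,B)$, and $R^i\to0$ in probability.

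Because $\Lambda$ is the discounted occupation law of $(M,W)$, we also have $\int_0^t(\phi_i-\pi^\Lambda)^2(M_s,W_s)\,ds\to0$ in probability. Therefore $(W,B)$ solves (2.1) with $\pi_t=\pi^\Lambda(M_t,W_t)$, which proves (ii).

*Step 4: Total variation.* The attainable laws form a convex set, because the individual may toss a coin at time $0$. So their weak closure $\mathcal R$ is convex. For any $\Lambda\in\mathcal R$, the law $\Lambda^\epsilon$ therefore lies in $\mathcal R$. It has no gaps, so it is attainable by (ii), and it converges to $\Lambda$ in total variation. $\square$

## 4. Consequences for Optimal Investment

In Section 4.1, we minimize lifetime ruin subject to a requirement on the bequest. In Section 4.2, we consider general criteria. In Section 4.3, we compute the trade-off between the lifetime minimum and ruin at death.

We write $\nu\succeq\gamma$ for first-order stochastic dominance. We use the following selection theorem without further comment: the infimum of a Borel function over the sections of a Borel set is universally measurable and, where attained, has a universally measurable minimizer (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50).

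### 4.1. Lifetime Ruin under a Bequest Requirement

For a law $\gamma$, define

$$C^*(m,\gamma)=\inf\{C(\nu):\nu\succeq\gamma,\ \nu[m,\infty)=1\}.\tag{4.1}$$

By Lemma 2.2, $C^*$ is non-decreasing and 1-Lipschitz in $m$ when it is finite, and the minimizers form a non-empty compact set. Call a minimizer *maximal* if no other minimizer dominates it. Maximizing $\int\arctan\,d\nu$ over the minimizers produces one. The next lemma is proved in Appendix B.

**Lemma 4.1.** *Suppose that $k=C^*(m,\gamma)<\infty$ and that $\gamma(-\infty,x)>0$ for all $x>m$. Let $\nu$ be a maximal minimizer, and let $A$ be the greatest solution of (2.6) for $(k,\nu)$.*

*(i) $A=0$ almost everywhere on $\{x>m:n(x)=0\}$.*

*(ii) If $\tilde A(x)=k+\Phi_\nu(x)+\int_m^xJ$ is non-negative and $|J|\le\kappa\sqrt{\tilde An}$, then $\tilde A=A$.*

Let $(\gamma_m)_{m\le w}$ be a measurable family of laws. Call a strategy *feasible* if its joint law satisfies $\nu_m\succeq\gamma_m$ for almost every $m$. For instance, the individual might require a given chance of dying above some level, conditional on how low her wealth falls.

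**Theorem 4.2.** *Suppose that, for every $m\le w$, we have $C^*(m,\gamma_m)<\infty$ and $\gamma_m(-\infty,x)>0$ for all $x>m$. Define*

$$N^*(m)=\exp\Big(-\int_m^w\frac{dy}{C^*(y,\gamma_y)-y}\Big).\tag{4.2}$$

*Every feasible strategy has $\mathbf P(M_{\tau_d}\le m)\ge N^*(m)$ for all $m\le w$. A feasible strategy exists if and only if $N^*(-\infty)=0$. In that case, one feedback strategy attains $N^*$ at all levels. It therefore minimizes $\mathbf Ef(M_{\tau_d})$ among feasible strategies for every non-negative, non-increasing $f$.*

*Proof.* For a feasible strategy, (3.1) gives $N'/N\le1/(C^*(m,\gamma_m)-m)$ almost everywhere. Integrating from $m$ to $w$ yields $N\ge N^*$, and hence $N^*(-\infty)=0$.

Conversely, suppose that $N^*(-\infty)=0$. Let $\nu_m^*$ be a maximal minimizer for $(m,\gamma_m)$. The law $N^*(dm)\,\nu_m^*(dx)$ satisfies (3.1) with equality, and it has no gaps by Lemma 4.1(i). Apply Theorem 3.1(ii). $\square$

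When $\gamma_m=\delta_m$, the requirement is empty. Corollary 2.4 then reduces (4.2) to $((c-rw)/(c-rm))^p$. This recovers the formula of Young (2004) and the coincidence of optimal strategies found by Bayraktar and Young (2009).

### 4.2. General Criteria

By Theorem 3.1, a criterion that is continuous in total variation has the same infimum over strategies as over $\mathcal R$. The next result needs no continuity. It reduces every monotone criterion of the joint law to feedback strategies, including criteria for which dynamic programming fails.

**Theorem 4.3.** *For every strategy $\pi$, with joint law $\Lambda$, there is a feedback strategy of the form (3.2) whose joint law $\Lambda^*$ dominates $\Lambda$. That is, the laws can be coupled so that $M^*_{\tau_d}\ge M_{\tau_d}$ and $W^*_{\tau_d}\ge W_{\tau_d}$. One can take $\Lambda^*\ne\Lambda$ unless $\pi_t=\pi^\Lambda(M_t,W_t)$ holds $dt\times d\mathbf P$-almost everywhere.*

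*Proof.* By (3.7), $Q=N^{-1}$ is locally absolutely continuous on $(0,1]$, and $(sQ(s))'=k(Q(s))$ almost everywhere. Put $\Psi(s,m)=C^*(m,\nu_{Q(s)})$. This function is 1-Lipschitz in $m$, and

$$Q(s)\le\Psi(s,Q(s))\le(sQ(s))'.$$

The equation

$$(sQ^*(s))'=\Psi(s,Q^*(s)),\qquad Q^*(1)=w,$$

therefore has a locally absolutely continuous solution on $(0,1]$. Gronwall's inequality gives $Q^*\ge Q$.

Because $\Psi(s,m)\ge m$, the function $Q^*$ is non-decreasing, so $Q^*\le w$. Corollary 2.4 then gives $s(Q^*)'\ge(c/r-Q^*)/p$. Thus $Q^*$ maps $(0,1]$ onto $(-\infty,w]$. Its inverse $N^*$ is absolutely continuous, with an almost everywhere positive derivative.

At the level $Q^*(s)$, choose a maximal minimizer for $(Q^*(s),\nu_{Q(s)})$. Lemma 4.1 applies by (3.7) and $Q^*\ge Q$. The resulting law $\Lambda^*$ satisfies (3.1) with equality and has no gaps, so a feedback strategy attains it. To couple the two laws, use the same rank $s$ for the minima and the same conditional rank for wealth at death.

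Finally, suppose that $\Lambda^*=\Lambda$. Lemma 4.1(ii) shows that the original strategy has $\tilde A_m=A_m$ in (3.6), and hence $J_m=\kappa\sqrt{A_mn_m}$. Thus $\alpha=\sigma^2(\pi^\Lambda)^2\Lambda/(2\lambda)$ and $j=(\mu-r)\pi^\Lambda\Lambda/\lambda$. Expanding the square, as in (3.10), gives $\pi_t=\pi^\Lambda(M_t,W_t)$ almost everywhere. $\square$

Next, we pass to quantiles. Let $\mathcal Q$ be the set of pairs of measurable functions $Q(s)\le w$ and $X(s,u)\ge Q(s)$, for $s,u\in(0,1)$, such that $Q$ and each $X(s,\cdot)$ are non-decreasing and

$$C(X(s,\cdot))\le Q(s)+sQ'(s)\qquad\text{for almost every }s.\tag{4.3}$$

Here, we identify a law with its quantile function.

**Theorem 4.4.** *The set $\mathcal R$ consists of the laws of $(Q(U_1),X(U_1,U_2))$, in which $(Q,X)\in\mathcal Q$ and $U_1,U_2$ are independent and uniform. The set $\mathcal Q$ is convex.*

*Proof.* By Corollary 2.4, condition (4.3) forces $Q'>0$ almost everywhere. The law $N$ of $Q(U_1)$ is then absolutely continuous. For any absolutely continuous $N$ with quantile function $Q$, we have $N'(Q(s))=1/Q'(s)$ for almost every $s$. Thus (4.3) is equivalent to (3.1).

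It remains to show that $C$ is convex as a function of the quantile function $X$. First consider laws on $[m,\infty)$ with an almost everywhere positive density. Substituting $x=X(u)$ and $a(u)=A(X(u))$ turns (2.6) into

$$a(u)=k-\int_0^uX-(1-u)X(u)+\frac1\lambda\int_0^ub(X)+\kappa\int_0^u\sqrt{aX'}.$$

The right side is jointly concave in $(k,X,a)$. A convex combination of solutions is therefore a subsolution, which proves convexity for these laws.

For a general law of finite cost, convolve it with the uniform law on $[0,\epsilon]$. Then mix it, with weight $\epsilon$, with an exponential law on $[m,\infty)$. By Lemma 2.2(i), the cost rises by at most $O(\epsilon)$. The quantile functions converge almost everywhere as $\epsilon\to0$, and the lower semicontinuity of $C$ completes the proof. $\square$

For example, suppose that the individual maximizes a rank-dependent utility of her lifetime minimum plus an expected utility of her bequest, with both utility functions concave. Over $\mathcal Q$, this is a concave program, whatever the probability distortion.

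### 4.3. Ruin at Death for a Given Law of the Minimum

Fix a ruin level $\bar x\le c/r$. Bayraktar and Young (2009) control the lifetime minimum by a single cutoff when they minimize the probability of ruin at death. We can now prescribe its entire law.

Put $B_1=p/(p-1)>1$ and $B_2=q/(q-1)<0$. For $\xi\ge1/p$ and $0\le\rho<1$, define

$$\Theta(\xi,\rho)=\inf_{T>1,\ \rho T^{B_1-1}<1}\ \frac{(\xi-1/p)\,\dfrac{1-\rho T^{B_2-1}}{1-\rho T^{B_1-1}}\,T^{B_1}+(1/q-\xi)\,T^{B_2}}{1/q-1/p}.\tag{4.4}$$

**Theorem 4.5.** *A law $N$ on $(-\infty,w]$ is the law of $M_{\tau_d}$ under some strategy if and only if it is absolutely continuous and $0<N'(m)\le pN(m)/(c/r-m)$ almost everywhere. Over all strategies with this law of the minimum,*

$$\inf\mathbf P(W_{\tau_d}<\bar x)=\int_{-\infty}^{\bar x\wedge w}\Big[1-\Theta\Big(\frac{N(m)}{(c/r-m)N'(m)},\frac{c-r\bar x}{c-rm}\Big)\Big]N(dm).\tag{4.5}$$

*Proof.* Fix $m<\bar x$, and put $\rho=(c-r\bar x)/(c-rm)$. Let $\theta(\xi)$ be the maximum of $\nu[\bar x,\infty)$ over laws on $[m,\infty)$ with $C(\nu)\le m+\xi(c/r-m)$. By Lemma 2.2, $\theta$ is non-decreasing, concave, and upper semicontinuous on $[1/p,\infty)$. We first show that $\theta=\Theta(\cdot,\rho)$, using the dual parametrization of Bayraktar and Young (2009, Section 2.2).

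Fix $T$ as in (4.4). For $1\le t\le T$, let

$$z(t)=D_1t^{B_1-1}-D_2t^{B_2-1},\qquad z(1)=c/r-\bar x,\qquad z(T)=c/r-m.$$

Then $D_1,D_2>0$, the function $z$ is increasing, and $D_1/D_2=(1-\rho T^{B_2-1})/(1-\rho T^{B_1-1})$. At the point $x=c/r-z(t)$, put

$$V=-D_1t^{B_1}/p+D_2t^{B_2}/q,$$

so that $g=V'=t$. Continue $V$ by setting $g(x)=((c-rx)/(c-r\bar x))^{p-1}$ on $[\bar x,c/r)$, and keep it constant above $c/r$.

By (2.2), the function $u$ of Lemma 2.3 equals $D_2(1/q-1/p)\mathbf 1_{[\bar x,\infty)}$. Inequality (2.8) therefore says that $\theta(\xi)$ is at most the quotient in (4.4), which is affine in $\xi$.

Next, we show that this affine function touches $\theta$. Let $\bar F$ solve

$$\delta t^2\bar F''+(2\delta+r-\lambda)t\bar F'=\lambda\bar F,\qquad\frac\delta\lambda z'(1)\bar F'(1)=\frac{z(1)}p\bar F(1),\qquad\bar F(1)>0.$$

Then $\bar F'>0$ on $(1,T]$, because $\bar F''>0$ at any zero of $\bar F'$ at which $\bar F>0$. Normalize so that $\bar F(T)=1$.

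Define $\nu$ by $\nu[c/r-z(t),\infty)=\bar F(t)$ and by $\nu=\bar F(1)\nu^\circ_{\bar x}$ on $[\bar x,\infty)$. Define $A=(\delta/\lambda)t^2z'\bar F'$ on $[m,\bar x)$ and $A=\bar F(1)A^\circ_{\bar x}$ on $[\bar x,\infty)$. If $\bar x=c/r$, we take $\nu^\circ_{\bar x}=\delta_{c/r}$ and $A^\circ_{\bar x}=0$.

The boundary condition at $t=1$ makes $A$ continuous. The identity $\delta(t^2z')'=(r-\lambda)tz'+rz$ shows that $A$ satisfies (2.9). The conditions for equality in Lemma 2.3 hold, so the affine function touches $\theta$ at $\xi=A(m)/(c/r-m)$.

As $T$ varies, the slopes of these supporting lines cover $(0,\infty)$. Their infimum is therefore $\theta$, as claimed.

The condition on $N$ is necessary by Corollary 2.4 and (3.7). The inequality $\ge$ in (4.5) follows from (3.1).

Conversely, let $N$ satisfy the condition. For each $m$, choose a law $\nu_m$ on $[m,\infty)$ that maximizes $\nu_m[\bar x,\infty)$ subject to $C(\nu_m)\le k(m)$. There are two cases.

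- If $k(m)=m+(c/r-m)/p$, take $\nu_m$ to be maximal. Lemma 4.1(i), with $\gamma=\delta_m$, shows that it has no gap.
- If $k(m)$ is larger, some mixture of $\nu_m^\circ$ and an exponential law has a positive density on $(m,\infty)$ and cost at most $k(m)$. Mix it into $\nu_m$ with weight $\epsilon$.

The resulting joint law has no gaps, so it is attainable. Its first marginal is $N$, and it comes within $\epsilon$ of (4.5). $\square$

At the safe level $\bar x=c/r$, the answer has a closed form. Put $\omega=q(p-1)/(p-q)$, so that $\omega B_1+(1-\omega)B_2=0$. The inequality of weighted arithmetic and geometric means gives

$$\Theta(\xi,0)=\Big(\frac{p\xi-1}{p-1}\Big)^{\omega}\Big(\frac{1-q\xi}{1-q}\Big)^{1-\omega},\qquad\frac1p\le\xi\le1,\tag{4.6}$$

and $\Theta(\xi,0)=1$ for $1\le\xi\le\infty$.

**Corollary 4.6.** *Every strategy satisfies*

$$\mathbf P(W_{\tau_d}\ge c/r)\le\Theta\Big(\mathbf E\ln\frac{c-rM_{\tau_d}}{c-rw},\,0\Big).\tag{4.7}$$

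*For each $\xi\in[1/p,1)$, equality holds for a feedback strategy with $N(m)=((c-rw)/(c-rm))^{1/\xi}$.*

*Proof.* The mean under $N(dm)$ of $N(m)/((c/r-m)N'(m))$ equals the expectation in (4.7). The inequality thus follows from (4.5) and Jensen's inequality.

For equality, put $\theta=\Theta(\xi,0)<1$, and apply Theorem 4.2 with $\gamma_m=(1-\theta)\delta_m+\theta\delta_{c/r}$. Because (4.6) is strictly increasing, $C^*(m,\gamma_m)=m+\xi(c/r-m)$. $\square$

**Example 4.7.** Take the parameters used by Bayraktar and Young (2009), together with an initial wealth:

- $\lambda=0.04$ and $c=1$;
- $r=0.02$, $\mu=0.06$, and $\sigma=0.20$;
- $w=25$, which is half of the safe level.

Then $p=2+\sqrt2$, $q=2-\sqrt2$, and (4.6) becomes $\Theta(\xi,0)=\sqrt{4\xi-2\xi^2-1}$.

Under the ruin-minimizing strategy, wealth reaches zero before death with probability $0.094$, and it never reaches the safe level. Suppose instead that the individual requires a chance of $1/3$ of dying at or above the safe level, whatever her lifetime minimum turns out to be. Then $\xi=1/3$. Her least probability of ruin at each level $m\le25$ is $(25/(50-m))^3$, which equals $0.125$ at $m=0$. One strategy achieves this at all levels.

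## 5. Summary and Future Research

For constant consumption, a constant hazard rate, and initial wealth below the safe level, we described the closure of the attainable joint laws of lifetime minimum wealth and wealth at death. The description consists of one budget inequality for each level of the minimum. It explains why a single strategy can minimize ruin at every level: the individual chooses the cheapest acceptable conditional law at each level, and these choices do not interfere with one another.

Three questions remain open. First, our results on general criteria give the value, a convex formulation, and a reduction to feedback strategies, but they do not say when the optimum is attained. Second, our construction restarts the problem at each new minimum, so an age-dependent hazard rate will require a different idea. Third, a borrowing constraint bounds the ratio $A/n$ in (3.2), and it would be useful to identify the corresponding cost.

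## Appendix A. Proof of Lemma 3.3

We adapt the time-change construction of Cox, Hobson, and Obłój (2011). On $(m',\infty)$, define

$$H=F-\mathbf 1_{[m'',\infty)},\qquad G(x)=\exp\int_{m''}^x\frac HA,\qquad S(x)=\int_{m''}^x\frac GA.$$

Let $\pi$ be the feedback function in the lemma. Equation (3.8) gives

$$dG=H\,dS,\qquad d\Big(\frac AG\Big)=\frac{b+(\mu-r)\pi}{\lambda G}\,d\nu,\qquad\frac AG\,dx=\frac{\sigma^2\pi^2}{2\lambda G}\,d\nu.\tag{A.1}$$

Let $Z$ be a Brownian motion started at $0$, with local times $L^y$. Until $Z$ leaves the range of $S$, put

$$Y=S^{-1}(Z),\qquad\Gamma_t=\int_{(m',\infty)}\frac{L_t^{S(x)}}{2\lambda G(x)}\,\nu(dx).$$

The clock $\Gamma$ is continuous and strictly increasing. The derivative of $S^{-1}$ is $(A/G)\circ S^{-1}$, which has locally bounded variation. By the Itô–Tanaka formula and (A.1), $Y$ has drift $(b+(\mu-r)\pi)(Y)\,d\Gamma$ and quadratic variation $\sigma^2\pi^2(Y)\,d\Gamma$.

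Thus $W=Y\circ\Gamma^{-1}$ solves (2.1), on an enlarged space if necessary, until it has left every compact subset of $(m',\infty)$. If this happens in finite time, then (2.3) and (2.4) show that $W$ is bounded and $\int\pi^2\,dt$ is finite up to that time. So $W$ converges, necessarily to $m'$, and we stop it there.

Let $\tilde\nu$ be the law of $W_{\tau_d}$, with distribution function $\tilde F$. We must show that $\tilde F=F$.

Let $\tau$ be the first time at which either $\Gamma$ reaches $\tau_d$ or $Z$ leaves the range of $S$. It is finite by the recurrence of $Z$. Put $\tilde G(x)=\frac12\mathbf EL_\tau^{S(x)}$. The definition of $\Gamma$ gives $d\tilde\nu=(\tilde G/G)\,d\nu$ on $(m',\infty)$, so $\tilde G$ is finite somewhere. Apply Tanaka's formula to the bounded functions $|y-y_2|-|y-y_1|$. It shows that $\tilde G$ is finite everywhere and that

$$d\tilde G=(\tilde F-\mathbf 1_{[m'',\infty)})\,dS.$$

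Hence $\Delta_G=\tilde G-G$ and $\Delta_F=\tilde F-F$ satisfy

$$d\Delta_G=\Delta_F\,dS,\qquad d\Delta_F=\frac{\Delta_G}G\,d\nu,\qquad d(\Delta_G\Delta_F)=\Delta_F^2\,dS+\frac{\Delta_G^2}G\,d\nu\ge0.\tag{A.2}$$

If the product $\Delta_G\Delta_F$ is positive somewhere, then $|\Delta_F|$ is positive and non-decreasing from that point on. This contradicts $\Delta_F(\infty)=0$.

Suppose that the product is negative somewhere. By (A.2), there is $x_0<m''$ such that the two factors have constant, opposite signs on $(m',x_0]$. Their absolute values are at least some $\eta>0$ there. We consider the two possible signs.

- If $\Delta_G<0$, then $h=\tilde G/G$ lies in $[0,1)$, and $h'=(\tilde F-hF)/A\ge\eta/A$. Because $b<0$ on $[m',m'']$, Lemma 2.1 gives $A(x)\le(2+\kappa^2)(x-m')$ there. Thus $1/A$ is not integrable at $m'$, a contradiction.
- If $\Delta_G>0$, then $F\ge\eta$. So $dG\ge\eta\,dS$, and $S(m'+)>-\infty$. The expected local time of $Z$ before it hits $S(m'+)$ gives $\tilde G(x)\le S(x)-S(m'+)$, which tends to zero as $x\downarrow m'$. This contradicts $\tilde G\ge\Delta_G\ge\eta$.

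The product therefore vanishes identically. By (A.2) and right-continuity, $\tilde F=F$. $\square$

## Appendix B. Proof of Lemma 4.1

Moving mass of order $\epsilon$ within a bounded interval changes $\Phi_\nu$ by $O(\epsilon)$, uniformly in $x$, and leaves it unchanged to the left of that interval. On the other hand, spreading such mass over a set where $n=0$ and $A>0$ raises the last term of (2.6) by an amount of order $\sqrt\epsilon$. We use this observation twice for (i).

*The support of $\nu$ begins at $m$.* Suppose that it begins at $x_0>m$. Choose $m<x_1<x_2<x_0$. Remove the lowest mass $\epsilon$ from $\nu$ and spread it uniformly over $[x_1,x_2]$. If $\epsilon\le\gamma(-\infty,x_1)$, the new law still dominates $\gamma$.

The removed mass lies in an interval whose length tends to zero. By the Cauchy–Schwarz inequality, its removal lowers $\int\sqrt{An}$ by $o(\sqrt\epsilon)$.

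Take the budget $k-\epsilon$, and consider the function equal to $(x_0-x_2)/2$ on $[m,x_2]$ and to $A$ above $x_2$. On $[m,x_2]$, the right side of the new equation is at least $x_0-x_2-O(\epsilon)$, because $k\ge x_0$. Above $x_2$, it is at least $A+\eta\sqrt\epsilon-o(\sqrt\epsilon)$ for some $\eta>0$. For small $\epsilon$, we therefore have a subsolution, which contradicts $k=C^*(m,\gamma)$.

*There is no other gap.* Suppose that $E=\{x>m:n(x)=0,\ A(x)>0\}$ has positive measure. Let $x_2\in E$ be a density point of $E$. Then $F(x_2)>0$ by the preceding argument. Put $x_0=\min\{x:F(x)=F(x_2)\}$. By (2.9), $A\ge A(x_2)>0$ on $[x_0,x_2]$.

If $x_0$ is an atom of $\nu$, take $x_1=x_0$. Otherwise, $A$ is continuous at $x_0$, and we take $x_1$ slightly below $x_0$. With $x_3$ slightly above $x_2$, we obtain

$$\nu[x_1,x_2]>0,\qquad\inf_{[x_1,x_3]}A>\kappa\int_{x_1}^{x_3}\sqrt{An}.\tag{B.1}$$

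Move a fraction $\epsilon$ of the mass in $[x_1,x_2]$ to $E\cap(x_2,x_3)$, spreading it uniformly. Replace $A$ by $(1-K\epsilon)A$ on $[x_1,x_3)$, with $K\ge1$. On that interval, the right side of the new equation exceeds the left side by at least

$$-K_0\epsilon+K\epsilon\Big[A(x)-\kappa\int_{x_1}^x\sqrt{An}\Big],$$

in which $K_0$ does not depend on $K$. By (B.1), this is non-negative for large $K$. For $x\ge x_3$, the excess is at least $\eta\sqrt\epsilon-O(\epsilon)$ for some $\eta>0$. Below $x_1$, nothing changes.

For small $\epsilon$, the new law thus has cost at most $k$ and strictly dominates $\nu$. This contradicts maximality and proves (i).

*Proof of (ii).* The function $\tilde A$ is a subsolution, so $\tilde A\le A$. Hence

$$A(x)-\tilde A(x)=\int_m^x\big(\kappa\sqrt{An}-J\big)$$

is non-decreasing. Suppose that it equals $\eta>0$ at $x_1$. Then $A\ge\eta$ on $[x_1,\infty)$, so $n>0$ almost everywhere there by (i).

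Move a fraction $\epsilon$ of the mass in $[x_1,x_1+1]$ to the point $x_1+2$. Consider the function equal to $A$ below $x_1$ and to $\tilde A$ on $[x_1,\infty)$. For $x\ge x_1$, the right side of the new equation is at least $\tilde A(x)+\eta-O(\epsilon)$. For small $\epsilon$, we again have a subsolution for a law that strictly dominates $\nu$, a contradiction. $\square$
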